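\documentclass[10pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{mathtools,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\usepackage[margin=2.5cm]{geometry}

\newtheorem{theorem}{Theorem}
\numberwithin{theorem}{section}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\W}{\mathsf W_1}
\newcommand{\HH}{\mathcal H}
\newcommand{\la}{\lessapprox}
\newcommand{\dd}{\,\mathrm d}
\allowdisplaybreaks

\title{Flow Matching can interpolate its training pairs\\ and still be minimax optimal}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{center}
\begin{minipage}{0.8\textwidth}
Flow Matching is trained by regression on finitely many noisy pairs, which a large model fits exactly. We study the distribution generated by the minimum norm interpolant for the Laplace kernel, or for a Mat\'ern kernel in odd dimensions. This interpolant is inconsistent as an estimator of the vector field. We prove that the ODE nevertheless averages the fitted noise out, provided that the time input is stretched. For every compactly supported target, the flow recovers the Gaussian smoothing of the target over a wide range of stretching factors. For H\"older perturbations of the Gaussian with smoothness $1/2\le\alpha\le d-3$, it attains the minimax rate $n^{-(1+\alpha)/(2\alpha+d)}$ in Wasserstein distance up to logarithmic factors, with zero training loss and no terminal noise. This holds for one noise draw per observation and for any polynomial number of draws. For $\alpha>1$ the rate is out of reach of the Gaussian kernel density estimator. Overfitting can thus be benign for generation even when it is not benign for regression.
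\end{minipage}
\end{center}
\textbf{Keywords:} Generative models, benign overfitting, kernel interpolation, averaging principle, rate of convergence, Wasserstein distance\\
\textbf{MSC 2020:} 62G07, 62G08, 34F05, 68T07

\section{Introduction}

A generative model uses $n$ observations from an unknown distribution $\P^*$ on $\R^d$ to build a map that turns Gaussian noise into approximate samples from $\P^*$. In Flow Matching \citep{lipman} this map is the flow of an ODE, and the vector field is found by regression. One draws a time $t$, an observation $X^*$ and a Gaussian vector $Z$, and asks the model to predict the velocity of the path
\[
t\mapsto tX^*+\big(1-(1-\sigma_{\min})t\big)Z
\]
from the time and the current position. The parameter $\sigma_{\min}\ge0$ is the terminal noise level.

What does the method generate when the model is much larger than the data set? \citet{kt} answer this question for the objective in which $t$ and $Z$ are integrated out. Its minimizer generates the kernel density estimator (KDE) with bandwidth $\sigma_{\min}$. They show that this estimator, and hence Flow Matching with sufficiently large networks, is nearly minimax optimal in the Wasserstein $1$ distance for smoothness $\alpha\le1$. They leave aside the sampling of $t$ and the optimization. They also observe in experiments that trained models appear to smooth beyond the effect of $\sigma_{\min}$, and discuss the difficulty of finding settings in which Flow Matching provably outperforms the KDE.

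Once $t$ and $Z$ are sampled, overparameterization has a different meaning. The objective consists of finitely many pairs with noisy labels, and a large model interpolates them. There are two reasons to expect failure. First, in fixed dimension, the standard model of overparameterized training, minimum norm interpolation with the Laplace kernel, is inconsistent \citep{rz}. Guarantees that bound the error of the generated distribution by the excess regression loss then give nothing. Second, for $\sigma_{\min}=0$ a perfect fit of the integrated objective reproduces the observations \citep{pid}. For this reason \citet{farghly} contrast generative models with the benign overfitting known from supervised learning \citep{bartlett}.

We show that the interpolating model can be an optimal generator. The main requirement is that time is fed to the kernel on a stretched scale. There are three results.
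\begin{enumerate}
\item Fix $\sigma_{\min}>0$ and multiply the time input by $\lambda$. For every compactly supported $\P^*$, the generated distribution is within $\lambda^{-1/2}+\lambda/n$ of $\P^*\ast\mathcal N(0,\sigma_{\min}^2I_d)$, up to logarithmic factors (Theorem~\ref{thm:general}).
\item Let $\sigma_{\min}=0$. With a cubic time embedding, the generated distribution attains the minimax rate for H\"older perturbations of the Gaussian, up to logarithmic factors (Theorem~\ref{thm:main}). One training pair per observation suffices. Polynomially many pairs per observation do no harm if time is stretched in proportion.
\item In the setting of the second result, the excess regression loss does not tend to zero (Proposition~\ref{prop:incons}). For $\alpha>1$, no bandwidth allows the KDE to match the rate (Proposition~\ref{prop:lower}).
\end{enumerate}

The mechanism is as follows. The error of the interpolant is a field of bumps of order one, with one bump around each training input. Stretching time makes the bumps short-lived compared with their spatial extent. A trajectory then passes through many bumps before it has moved far, and integrates nearly independent label errors. The averaging that the regression step omits is carried out by the ODE.

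Two facts make this hard to prove. The trajectory depends on the same errors that it is supposed to average, and the Lipschitz constant of the interpolant is at least polynomial in $n$. Moreover, nearly coincident inputs produce bumps whose heights are not uniformly bounded. We therefore control the integral of the error simultaneously over all curves of moderate length, using chaining for the ordinary bumps and a geometric count for the tall ones. Gr\"onwall's lemma is applied only to the population vector field.

\paragraph{Related work}
Nearly minimax rates for Flow Matching with the integrated objective are studied by \citet{fukumizu} and \citet{kt}. The closest result for the sampled objective is due to \citet{gj}. They use constrained ReLU networks and uniform times, and obtain the minimax exponent in the Wasserstein $2$ distance on a cube with $n^{1/(2\alpha+d)}$ draws per observation. Their Table~1 also reports a nearly minimax bound by Gonz\'alez-Sanz et al.\ for the class of targets used here, with Lipschitz networks and the integrated objective. These results rest on an accurate estimate of the population or the empirical vector field. See \citet{he} for overparameterized networks, \citet{kgl} for explicit penalties and \citet{steph} for the regularity of the population field. We are not aware of an earlier minimax guarantee for a flow or diffusion model that interpolates its training pairs and has non-vanishing excess loss.

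\citet{george} compute how the number of noise draws per observation affects memorization in a random feature model. \citet{vastola} argues that label noise inherited by the learned field contributes to generalization. \citet{lyu} avoid memorization by changing the last step of the sampler.

The inconsistency theorem of \citet{rz} was extended to other Sobolev kernels by \citet{buchholz}. Interpolants with optimal regression rates can be built from singular or spiked kernels \citep{brt,haas}. They succeed by confining the fitted noise to a set of small measure, which our interpolant does not do.

Averaging for ODEs with rapidly oscillating random fields is classical \citep{khas,kp}. Estimating integrals along a whole class of curves is familiar from regularization by noise \citep{cg}. Our deterministic tools adapt the zeros lemma of \citet{nww}, the decay argument for Lagrange functions in \citet{hnw}, which goes back to Matveev, and the doubling of the approximation order in \citet{schaback}.

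\paragraph{Outline}
Section~\ref{sec:model} defines the estimator. Section~\ref{sec:rates} treats general targets, then smooth targets, and then compares the result with regression and with the KDE. The proofs are collected in Section~\ref{sec:proofs}.

\subsection{Some notations}

The Euclidean norm is $|\cdot|$, the open $R$-neighborhood of a point or set $A$ is $B(A,R)$, and $\varphi$ is the density of $\mathcal N(0,I_d)$. The Wasserstein $1$ distance is denoted by $\W$. For $\alpha>0$ and $k_0=\lceil\alpha\rceil-1$, the norm $\|f\|_{C^\alpha}$ is the maximum of the supremum norms of the derivatives up to order $k_0$ and the $(\alpha-k_0)$-H\"older constants of those of order $k_0$. We write $[f]_{1/2,A}$ for the $1/2$-H\"older constant on $A$ and $|f|_{H^r(A)}$ for the $L_2(A)$ norm of the derivatives of order $r$.

Throughout, $m$ is the number of training pairs and $\ell\coloneqq\log m$. We write $a\lesssim b$ for $a\le Cb$, $a\asymp b$ for $a\lesssim b\lesssim a$, and $a\la b$ for $a\le C\ell^{C}b$. Constants may depend on the dimension and on the parameters of the class of targets. They never depend on $n$, $m$, $\lambda$ or the particular target.

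\section{Interpolating Flow Matching}\label{sec:model}

Let $X_1^*,\dots,X_n^*$ be i.i.d.\ from $\P^*$ and let $m\ge n\ge3$. Independently of the data, draw i.i.d.\ times $t_1,\dots,t_m$ from a density $\pi$ on $[0,1]$ and independent standard Gaussian vectors $Z_1,\dots,Z_m$. The observations are assigned to the ordered times cyclically: $i(j)\in\{1,\dots,n\}$ is congruent modulo $n$ to the rank of $t_j$. With $\sigma_t=1-(1-\sigma_{\min})t$, the positions and labels are
\[
x_j=t_jX^*_{i(j)}+\sigma_{t_j}Z_j,\qquad u_j=X^*_{i(j)}-(1-\sigma_{\min})Z_j .
\]
For $m=n$ the triples $(t_j,x_j,u_j)$ are simply i.i.d. The sampled Flow Matching objective is
\begin{equation}\label{eq:loss}
\Psi_m(\tilde v)=\frac1m\sum_{j=1}^m|\tilde v_{t_j}(x_j)-u_j|^2 .
\end{equation}
Let $p_t$ be the density of $x_j$ given $t_j=t$, and let $v_t(x)=\E[u_j\mid t_j=t,x_j=x]$ be the population vector field. Its flow $\psi$, with $\psi_0(z)=z$, satisfies $\psi_t(Z)\sim p_t$ for $Z\sim\mathcal N(0,I_d)$ \citep{lipman}. In particular $\psi_1(Z)\sim\P^*\ast\mathcal N(0,\sigma_{\min}^2I_d)$.

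Any vector field can be turned into a zero of \eqref{eq:loss} by changing it near $m$ points, so one has to specify which zero is selected. We take the one of minimal norm. Set
\[
D=d+1,\qquad r=\lfloor D/2\rfloor+1,\qquad \nu=r-D/2\in\{\tfrac12,1\},
\]
and let $\HH$ be the Sobolev space $H^r(\R^D)$ with the inner product
\[
\langle f,g\rangle=\sum_{|k|\le r}c_k\int\partial^kf\,\partial^kg,\qquad\text{where}\quad(1+|\xi|^2)^r=\sum_{|k|\le r}c_k\xi^{2k}.
\]
Its reproducing kernel is $\kappa(w-w')$, where $\kappa$ is the Mat\'ern function of order $\nu$. It is Lipschitz and satisfies $|\kappa(w)|\lesssim e^{-|w|/2}$. For even $d$ it is a multiple of the Laplace kernel $e^{-|w|}$. This kernel is a common proxy for wide ReLU networks, since on the sphere it has the same Hilbert space as their neural tangent kernel \citep{cx}.

Time enters through a smooth increasing \emph{time embedding} $\theta\colon[0,1]\to\R$, scaled by the number of draws per observation. Put $\Theta=\frac mn\theta$, call $w_j=(\Theta(t_j),x_j)\in\R^D$ the \emph{design points}, and define
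\begin{equation}\label{eq:est}
\hat f=\operatorname{argmin}\big\{\|f\|_{\HH}\colon f\in\HH^d,\ f(w_j)=u_j\text{ for all }j\big\},\qquad \hat v_t(x)=\hat f(\Theta(t),x).
\end{equation}
Then $\Psi_m(\hat v)=0$. The function $\hat f$ is a combination of the $m$ functions $\kappa(\cdot-w_j)$ and is found by solving a linear system. It is also the limit of gradient descent on \eqref{eq:loss} in $\HH^d$, started at zero and run to convergence.

Since $\hat v$ is bounded and Lipschitz, the ODE
\begin{equation}\label{eq:ode}
\frac{d}{dt}\hat\psi_t(z)=\hat v_t(\hat\psi_t(z)),\qquad\hat\psi_\delta(z)=z,\qquad t\in[\delta,1-\delta],
\end{equation}
has a unique solution. The generated distribution $\hat\P$ is the law of $\hat\psi_{1-\delta}(Z)$ given the training pairs, for an independent $Z\sim\mathcal N(0,I_d)$. The small margin $\delta$ keeps the trajectory away from the two ends of the time interval, where the design is one-sided.

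\section{Rate of convergence}\label{sec:rates}

The following picture explains the choices below. Near $(\Theta(t),x)$ the design points have spacing $h$, where
\[
h^{-D}=n\pi(t)p_t(x)/\theta'(t).
\]
On a time interval of length $s$ with $\theta'\asymp\lambda$, a trajectory crosses about $N=\lambda s/h$ cells of this size. Proposition~\ref{prop:avg} shows that the fitted noise displaces it by at most about $s(N^{-1/2}+\lambda^{-1/2})$. The first term is the size of an average of $N$ independent errors. The second pays for the dependence of the trajectory on these errors. In addition there is the error of interpolating $v$ at resolution $h$. The time embedding therefore acts as a spatial bandwidth, although the fit is exact for every $\theta$.

\subsection{Arbitrary target distributions}

We begin with uniform times and a linear embedding.

\begin{theorem}\label{thm:general}
Let $d\ge2$ and $\sigma_{\min}\in(0,1]$, and let $\P^*$ be any distribution on $[-1,1]^d$. Take $\pi\equiv1$, $\theta(t)=\lambda t$ with $\lambda>4$, and $\delta=\lambda^{-1/2}$. Then
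\[
\E\big[\W\big(\P^*\ast\mathcal N(0,\sigma_{\min}^2I_d),\hat\P\big)\big]\le C(\log m)^{C}\Big(\frac1{\sqrt\lambda}+\frac\lambda n\Big),
\]
where $C$ depends only on $d$ and $\sigma_{\min}$.
\end{theorem}

Little tuning is needed. For $m=n$, every $\lambda$ between a power of $\log n$ and $n$ divided by a power of $\log n$ gives consistency. The choice $\lambda=n^{2/3}$ gives the exponent $1/3$ in every dimension.

\begin{remark}
The theorem may be applied conditionally on a data set, with $\P^*$ its empirical measure. This corresponds to drawing the training pairs with replacement. The interpolating model then converges to the KDE as the number of draws grows. Since $C$ does not depend on the data set, the rate of \citet{kt} carries over to the sampled objective when the number of draws is large enough.
\end{remark}

\subsection{Minimax optimality without terminal noise}

We now set $\sigma_{\min}=0$. The minimizer of the integrated objective then generates the empirical measure, so any gain over it must come from interpolating and then integrating.

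\begin{assumption}\label{ass}
For some $\alpha>0$ and $\Lambda>1$, the target has a density $p^*=a\varphi$ with $a\ge1/\Lambda$ and $\|a\|_{C^\alpha(\R^d)}\le\Lambda$.
\end{assumption}

\begin{theorem}\label{thm:main}
Let $d\ge4$, $\sigma_{\min}=0$, and grant Assumption~\ref{ass} with $1/2\le\alpha\le d-3$. Set $b=n^{-1/(2\alpha+d)}$, $\varepsilon_n=b^{1+\alpha}$ and
\begin{equation}\label{eq:choice}
\pi(t)=\frac{1}{(1-t+b)\log(1+1/b)},\qquad\theta(t)=-\frac{(1-t+b)^3}{\varepsilon_n^2},\qquad\delta=\varepsilon_n .
\end{equation}
There is a constant $C=C(d,\alpha,\Lambda)$ such that for all $m\ge n\ge C$
\[
\E\big[\W(\P^*,\hat\P)\big]\le\E\big[|\hat\psi_{1-\delta}(Z)-\psi_1(Z)|\big]\le C(\log m)^C\,n^{-\frac{1+\alpha}{2\alpha+d}} .
\]
\end{theorem}

The density $\pi$ gives the same share of the training pairs to each dyadic noise level above $b$. The cubic embedding makes the displacement $s/\sqrt\lambda$ equal to $\varepsilon_n$ on each of these levels.

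\begin{remark}\leavevmode
\begin{enumerate}
\item The model does not memorize. Since $p^*$ is bounded, every distribution with $n$ atoms is at distance at least of order $n^{-1/d}$ from $\P^*$, and $\varepsilon_n$ is polynomially smaller. The margin $\delta=\varepsilon_n$ is also far below the spacing $n^{-1/d}$ of the observations, so it is not a hidden bandwidth.
\item The number of training pairs enters only through $\log m$. For $m=n$ the vector field has $nd$ coefficients.
\item The condition $\alpha\le d-3$ is equivalent to $\varepsilon_n\ge n^{-1/3}$. For smoother targets one can apply the theorem with $\alpha=d-3$ and obtain the exponent $1/3$.
\end{enumerate}
\end{remark}

\subsection{Comparison with regression and with the KDE}

Theorem~\ref{thm:main} cannot be derived from a bound on the regression error. The next statement is a version of the phenomenon found by \citet{rz} for our design.

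\begin{proposition}\label{prop:incons}
In the setting of Theorem~\ref{thm:main}, let $m$ grow at most polynomially in $n$. There is $c>0$ such that for all large $n$, all $t\in[\delta,1-\delta]$ and all $|x|\le1$,
\[
\P\big(|\hat v_t(x)-v_t(x)|\ge c\big)\ge c .
\]
In particular, the excess loss $\int_0^1\!\int|\hat v_t-v_t|^2p_t\dd x\dd t$ does not converge to zero in probability.
\end{proposition}

The following lower bounds use standard arguments, cf.\ \citet{nwb}.

\begin{proposition}\label{prop:lower}
Let $d\ge3$.
\begin{enumerate}
\item[(i)] Under Assumption~\ref{ass}, every estimator has worst-case expected $\W$ error at least of order $n^{-(1+\alpha)/(2\alpha+d)}$.
\item[(ii)] For $\P^*=\mathcal N(0,I_d)$, the Gaussian KDE has expected $\W$ error at least of order $n^{-2/(2+d)}$, uniformly over all deterministic bandwidths $\sigma\ge0$.
\end{enumerate}
\end{proposition}

By (i), Theorem~\ref{thm:main} is optimal up to the logarithmic factor. By (ii), for $\alpha>1$ the interpolant of the sampled objective is polynomially better than the minimizer of the integrated objective, whatever $\sigma_{\min}$ the latter uses.

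The results have several limits. They concern kernel interpolation rather than networks that learn features, the constants depend on $d$, and \eqref{eq:ode} is solved exactly. The choice \eqref{eq:choice} depends on $\alpha$. For $m>n$ the proof uses the cyclic assignment of the observations. Finally, we do not prove that stretching time is necessary. Without it, the time that a trajectory spends in a bump is correlated with the label of that bump, and we conjecture that a bias remains.

\section{Proofs}\label{sec:proofs}

We first state three ingredients, whose proofs are given in Section~\ref{sec:aux}. All of them refer to the setting of either theorem. Write $V(\Theta(t),x)=v_t(x)$ and $\eta_j=u_j-V(w_j)$.

\begin{lemma}\label{lem:pop}\leavevmode
\begin{enumerate}
\item[(i)] We have $|v_t(x)|\lesssim1+|x|$ and $\int_0^1\operatorname{Lip}(v_t)\dd t\lesssim1$. Moreover $|\psi_t(z)|\lesssim1+|z|$ and $p_t(\psi_t(z))\asymp\varphi(z)$.
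\item[(ii)] If $|x|\lesssim\sqrt\ell$ and $|t-t'|+|x-x'|\lesssim1/\ell$, then $p_{t'}(x')\asymp p_t(x)$.
\item[(iii)] The vectors $x_j$ and $u_j$ are sub-Gaussian. Given $(t_j,x_j)$, the error $\eta_j$ is centered and sub-Gaussian. All sub-Gaussian norms are bounded by a constant.
\item[(iv)] Consider $v$ as a function of $(t,x)$ on $\{|x|\lesssim\sqrt\ell\}$. In Theorem~\ref{thm:general} its derivatives up to order $2r$ are $\la1$. In Theorem~\ref{thm:main} they are $\la(1-t)^{\alpha-2r}$, and its $C^\alpha$ norm is $\la1$.
\end{enumerate}
\end{lemma}

\begin{lemma}\label{lem:crude}
The event $\Omega_0$ on which $|w_i-w_j|\ge m^{-5}$ for all $i\ne j$ and $|x_j|+|u_j|\le\ell$ for all $j$ has probability $1-O(m^{-2})$. For every $z$ and every event $A$,
\[
\E\big[|\hat\psi_{1-\delta}(z)|\mathbf 1_A\big]\lesssim(|z|+\ell)\P(A)+m^{-1}.
\]
\end{lemma}

The main ingredient is the following averaging estimate.

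\begin{proposition}\label{prop:avg}
There is a constant $c_0$ such that the following holds for large $m$ and $n\ge\ell^2$. Let $J\subset(0,1)$ be a compact interval of length at most $s\le2$. Let $\bar x\colon J\to\R^d$ be a deterministic curve whose norm and speed are at most $\ell$. Let
\[
0<q\le1,\qquad m^{-1}\le h\le\ell^{-4},\qquad \ell^{c_0}\le\lambda\le m^2,\qquad N\coloneqq\lambda s/h\ge\ell^4,\qquad R\coloneqq\ell^3h,
\]
and define the tube $U=\{(\Theta(t),x)\colon t\in J,\ |x-\bar x_t|\le q\}$. Assume that every point of $B(U,3R)$ has the form $(\Theta(t),x)$ with $t\in(0,1)$ and satisfies
\begin{equation}\label{eq:design}
\theta'(t)\asymp\lambda,\qquad\pi(t)\lesssim1/s,\qquad n\pi(t)p_t(x)/\theta'(t)\asymp h^{-D}.
\end{equation}
With the infimum taken over smooth $F$, put
\[
\beta=\sup_{w\in U}\inf_F\big\{h^{2r}\|F\|_{C^{2r}(B(w,R))}+\|V-F\|_{\infty,B(w,R)}\big\}.
\]
Then there is a random variable $S\ge0$ with $\E[S^D]\la s\big((h+q)/\lambda\big)^d$ such that, with probability $1-O(m^{-2})$,
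\[
\Big|\int_{J_0}(\hat v_t-v_t)(\gamma_t)\dd t\Big|\la s\big(\beta+N^{-1/2}+\lambda^{-1/2}\big)+S
\]
for every initial segment $J_0$ of $J$ and every solution of $\dot\gamma_t=\hat v_t(\gamma_t)$ with $|\gamma_t-\bar x_t|\le q$ on $J_0$.
\end{proposition}

\subsection{Proofs of Section~\ref{sec:rates}}

\begin{proof}[Proof of Theorems~\ref{thm:general} and~\ref{thm:main}]
Let $\varepsilon=\lambda^{-1/2}+\lambda/n$ in the first theorem and $\varepsilon=\varepsilon_n$ in the second. In both cases $\varepsilon\ge\max(\delta,n^{-1/3})$, and it suffices to prove
\begin{equation}\label{eq:goal}
\int\E\big[|\hat\psi_{1-\delta}(z)-\psi_1(z)|\big]\varphi(z)\dd z\la\varepsilon .
\end{equation}
By Lemma~\ref{lem:crude} we may assume that $m$ is large. For fixed $z$ set $\mu=\varepsilon/\varphi(z)\ge\varepsilon$ and $q=\ell^{c_2}\mu$. Call $z$ \emph{central} if $\mu\le\ell^{-c_1}$. We will choose first $c_2$ and then $c_1$ large. A central $z$ satisfies $|z|\lesssim\sqrt\ell$ and $q\le1/\ell$, and its existence implies $n\ge\ell^2$. We claim that for central $z$
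\begin{equation}\label{eq:claim}
\P\big(|\hat\psi_{1-\delta}(z)-\psi_1(z)|>2q\big)\la\mu .
\end{equation}
Given this, Lemma~\ref{lem:crude} shows that the integrand in \eqref{eq:goal} is $\la\mu\varphi(z)=\varepsilon$ on the central points, whose volume is $\la1$. The other points contribute at most a multiple of $\int_{\varphi<\ell^{c_1}\varepsilon}(|z|+\ell)\varphi(z)\dd z\la\varepsilon$. Hence \eqref{eq:claim} implies \eqref{eq:goal}.

To prove \eqref{eq:claim}, we split $[\delta,1-\delta]$ into $O(\ell)$ intervals $J$. We verify below that on each of them Proposition~\ref{prop:avg} applies with $\bar x_t=\psi_t(z)$, and that
\begin{equation}\label{eq:check}
s\big(\beta+N^{-1/2}+\lambda^{-1/2}\big)\la\mu,\qquad\frac s\mu\Big(\frac{h+\mu}{\lambda\mu}\Big)^d\la\mu .
\end{equation}
By Markov's inequality, the second bound gives $\P(S>\mu)\la\mu$. Therefore, outside an event of probability $\la\mu$, and up to the first time at which $|\hat\psi_t(z)-\psi_t(z)|=q$,
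\begin{align*}
|\hat\psi_t(z)-\psi_t(z)|&\le|z-\psi_\delta(z)|+\Big|\int_\delta^t(\hat v_{t'}-v_{t'})(\hat\psi_{t'}(z))\dd t'\Big|+\int_\delta^t\operatorname{Lip}(v_{t'})|\hat\psi_{t'}(z)-\psi_{t'}(z)|\dd t'\\
&\le C\ell^C\mu+\int_\delta^t\operatorname{Lip}(v_{t'})|\hat\psi_{t'}(z)-\psi_{t'}(z)|\dd t' .
\end{align*}
Here $C$ does not depend on $c_1$ or $c_2$. For $c_2>C$, Gr\"onwall's lemma and Lemma~\ref{lem:pop}(i) show that the distance never reaches $q$. Since $|\psi_1(z)-\psi_{1-\delta}(z)|\le q$, this proves \eqref{eq:claim}.

It remains to check the hypotheses and \eqref{eq:check}. In both cases we will have $R\le1/\ell$, so that $p_t(x)\asymp\varphi(z)$ on $B(U,3R)$ by Lemma~\ref{lem:pop}(i) and (ii).

\smallskip\noindent\underline{Theorem~\ref{thm:general}:}
Take $J=[\delta,1-\delta]$, $s=1$ and $h^D=\lambda/(n\varphi(z))\le\mu$. The required ranges of $h$, $\lambda$ and $N$ hold for large $c_1$. We have $3R/\lambda<\delta$, and \eqref{eq:design} is immediate. Choosing $F=V$ gives $\beta\la h^{2r}\le h^D\le\mu$. Further, $N^{-1/2}\le\lambda^{-1/2}\le\mu$. The second expression in \eqref{eq:check} is at most $2^d\mu^{-D}\lambda^{-d}\le2^d\mu^{d-1}\lesssim\mu$.

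\smallskip\noindent\underline{Theorem~\ref{thm:main}:}
For $s=b,2b,4b,\dots$ take the nonempty intervals $J=\{t\in[\delta,1-\delta]\colon s\le1-t+b\le2s\}$, and put
\[
\lambda=\frac{s^2}{\varepsilon^2},\qquad H=\varphi(z)^{-1/D},\qquad h^D=(\log n)\,b^{d-2}s^3H^D .
\]
Since $\alpha\ge1/2$ and $D\ge5$, we have $1\le H\le\varepsilon^{-1/D}\le b^{-3\alpha/5}$. Since $d-2\ge1+\alpha$, we have $h^D\lesssim\ell\mu$. Moreover
\[
b\le h\le\ell sH,\qquad b^{-2\alpha}\le\lambda\le4n^{2/3},\qquad N\ge\frac{\lambda}{\ell H},\qquad\frac R\lambda\le\ell^4\frac{H\varepsilon^2}{s}\le\ell^4b^{2\alpha/5}\delta .
\]
For large $c_1$ this gives the required ranges. It also shows that the times occurring in $B(U,3R)$ are within $\delta/2$ of $J$. At these times $1-t+b\asymp s$, so \eqref{eq:design} follows from $n\varepsilon^2=b^{2-d}$.

Next we bound $\beta$. At the same times $|\Theta(t)|\gtrsim s^3/\varepsilon^2\ge b^{1-2\alpha}\ge1$. The derivative of order $i\ge1$ of $\Theta^{-1}$ is of order $s|\Theta|^{-i}$, hence bounded. So $V$ obeys the bounds for $v$ in Lemma~\ref{lem:pop}(iv). Taking for $F$ the Taylor polynomial of $V$ at $w$ of degree $\lceil\alpha\rceil-1$ gives $\beta\la h^\alpha$. If $h<s$, then $s\ge2b$ and $1-t\ge s/4$, and $F=V$ gives $\beta\la h^{2r}s^{\alpha-2r}$. We use the first bound for $h\ge s$ and the second for $h<s$. As $\alpha\le D\le2r$, both yield $\beta\la h^Ds^{\alpha-D}$. Thus
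\[
s\beta\la b^{d-2}s^{\alpha+3-d}H^D\le b^{1+\alpha}H^D=\mu,
\]
where we used $\alpha\le d-3$ and $s\ge b$. The other two terms are $s\lambda^{-1/2}=\varepsilon$ and $sN^{-1/2}=\varepsilon\sqrt{h/s}\la\varepsilon\sqrt H\le\mu$.

Finally, $h/\mu\le\ell sH/(\varepsilon H^D)\le\ell s/\varepsilon$, and so $(h+\mu)/(\lambda\mu)\la\varepsilon/s$. The second expression in \eqref{eq:check} is therefore $\la(\varepsilon/s)^{d-1}\le b^{3\alpha}\le\varepsilon\le\mu$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:incons}]
Let $w=(\Theta(t),x)$. Choose $s$, $\lambda$ and $h$ as above, with $H=1$. The hypotheses of Proposition~\ref{prop:avg} hold with $J=\{t\}$, $\bar x=x$ and $q=1/\ell$. By Steps 1--3 of its proof, with probability $1-o(1)$ we have $\hat v_t(x)=\sum_ju_jL_j(w)+o(1)$. Here the sum runs over the pairs in a time window, these pairs may be treated as part of an i.i.d.\ sample, and the $L_j$ are their Lagrange functions.

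Let $K$ be as in Lemma~\ref{lem:zeros} below and let $\zeta\in(0,1/8)$. Consider the event that one design point $w_j$ lies in $B(w,\zeta h)$, no other lies in $B(w,h/4)$, and the design is $h$-dense in $B(w,Kh)$. The last property holds once a bounded number of small cubes outside $B(w,h/4)$ are occupied. By \eqref{eq:design}, the probability of the event is bounded below by a positive constant depending on $\zeta$.

On this event, comparison with a bump of radius $h/8$ gives $\|L_j\|_\HH\lesssim h^{-\nu}$. Lemma~\ref{lem:zeros} yields $|L_j(w)-1|\lesssim\sqrt\zeta$, so $L_j(w)\ge1/2$ for a small fixed $\zeta$. Given the design and the other labels, $u_j$ has a bounded density by \eqref{eq:label} below. Thus $\sum_iu_iL_i(w)$ has a bounded conditional density, which proves the first claim. Consequently the random variable $\int_0^1\!\int\min(1,|\hat v_t-v_t|^2)p_t\dd x\dd t\in[0,1]$ has expectation bounded away from zero. This proves the second claim.
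\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:lower}]
(i) Let $\chi\ne0$ be smooth and supported in the unit ball, with $\int\chi=0$. Let $b=n^{-1/(2\alpha+d)}$ and take $\asymp b^{-d}$ disjoint balls $B(y_k,b)$ in $[-1,1]^d$. For small $c$, all densities $\varphi+cb^\alpha\sum_k\pm\chi((\cdot-y_k)/b)$ satisfy Assumption~\ref{ass}. Testing against signed sums of the functions $b\chi((\cdot-y_k)/b)$ shows that the $\W$ distance between two of them is $\gtrsim b^{1+\alpha+d}$ times the Hamming distance of their signs. Changing one sign gives a Kullback--Leibler divergence $\lesssim nb^{2\alpha+d}=1$ between the samples. Assouad's lemma gives the bound $b^{1+\alpha}$.

(ii) Now let $b=n^{-1/(2+d)}$. If $\sigma\ge b$, the test function $\cos(x_1)$ gives an expected error of at least $e^{-1/2}(1-e^{-\sigma^2/2})\gtrsim b^2$. If $\sigma<b$, take disjoint balls as in (i) and $g_k=(b-|\cdot-y_k|)_+$. Every signed sum of the $g_k$ is $1$-Lipschitz, so the error is at least $\sum_k|M_k-\int g_k\dd\P^*|$, where $M_k$ is the integral of $g_k$ against the KDE. Now $M_k$ is the mean of $n$ i.i.d.\ variables with values in $[0,b]$ and variance $\asymp b^{d+2}$. As $nb^d\ge1$, its fourth central moment is at most a multiple of its squared variance. Hence its expected distance from any constant is $\gtrsim(b^{d+2}/n)^{1/2}=b^{d+2}$. Summing over $k$ gives $b^2$.
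\end{proof}

\subsection{Auxiliary results}\label{sec:aux}

We start with two deterministic facts. A finite set is called \emph{$\varrho$-dense} in $A\subset\R^D$ if it meets every ball of radius $\varrho$ contained in $A$.

\begin{lemma}\label{lem:zeros}
Let $K=4r^2$ and let $\Xi$ be $\varrho$-dense in $B=B(w,K\varrho)$. Every $g\in H^r(B)$ satisfies
\[
\sum_{|k|\le r}\varrho^{|k|-D/2}\|\partial^kg\|_{L_2(B)}+\|g\|_{\infty,B}+\varrho^{1/2}[g]_{1/2,B}\lesssim\varrho^\nu|g|_{H^r(B)}+\max_{\Xi\cap B}|g| .
\]
\end{lemma}

\begin{proof}
By scaling we may take $\varrho=1$. The Bramble--Hilbert lemma gives a polynomial $P$ of degree less than $r$ with $\|g-P\|_{H^r(B)}\lesssim|g|_{H^r(B)}$. As $\nu\ge1/2$, the space $H^r(B)$ embeds into $C^{1/2}(B)$. Every point of $B$ is within distance $2$ of $\Xi\cap B$, and Markov's inequality for polynomials gives $|\nabla P|\le r^2K^{-1}\|P\|_{\infty,B}$ on $B$. Hence $\|P\|_{\infty,B}\le2\max_{\Xi\cap B}|P|$. The claim follows because all norms on this space of polynomials are equivalent.
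\end{proof}

\begin{lemma}\label{lem:local}
Let $f$ be a linear combination of the functions $\kappa(\cdot-w_j)$. Suppose that the design is $\varrho$-dense in $B(w,R)$, where $K\varrho\le R\le1$. Let $F$ be smooth with $M=\|F\|_{C^{2r}(B(w,R))}$, and suppose that $f(w_j)=F(w_j)$ for all $w_j\in B(w,R)$. Then, for a constant $c>0$,
\[
|f(w)-F(w)|\lesssim\varrho^{2r}M+e^{-cR/\varrho}\big(\|f\|_\HH+M\big).
\]
\end{lemma}

\begin{proof}
Put $g=f-F$, $\Delta=2K\varrho$ and $E(\rho)=\sum_kc_k\int_{B(w,\rho)}|\partial^kg|^2$. For $\Delta\le\rho\le R-\Delta$, choose a smooth $0\le\chi\le1$ that equals $1$ on $B(w,\rho)$, is supported in $B(w,\rho+\varrho)$ and has $|\partial^k\chi|\lesssim\varrho^{-|k|}$. The function $\chi g$ vanishes at all design points, so $\langle f,\chi g\rangle=0$. Integrating by parts,
\[
|\langle g,\chi g\rangle|=|\langle F,\chi g\rangle|\lesssim M\|g\|_{L_1(B(w,\rho+\varrho))}.
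\]
With $A=B(w,\rho+\varrho)\setminus B(w,\rho)$, the Leibniz rule now gives
\[
E(\rho)\lesssim\sum_{|k'|<|k|\le r}\varrho^{|k'|-|k|}\|\partial^kg\|_{L_2(A)}\|\partial^{k'}g\|_{L_2(A)}+M\rho^{D/2}\|g\|_{L_2(B(w,\rho+\varrho))}.
\]
Cover $A$ and $B(w,\rho+\varrho)$ by balls of radius $K\varrho$ with centers in these sets and bounded overlap. Lemma~\ref{lem:zeros} applies to $g$ on each ball, and the maximum in it vanishes. Thus
\[
E(\rho)\lesssim E(\rho+\Delta)-E(\rho-\Delta)+M\rho^{D/2}\varrho^rE(\rho+\Delta)^{1/2}.
\]
Take $\rho=(2i+1)\Delta$ and write $E_i=E(2i\Delta)$. By Young's inequality,
\[
E_i\le C(E_{i+1}-E_i)+\tfrac12E_{i+1}+C(i+1)^DM^2\varrho^{2r+D}.
\]
This recursion has the contraction factor $(C+\frac12)/(C+1)<1$. Iterating it gives
\[
E(K\varrho)\lesssim M^2\varrho^{2r+D}+e^{-2cR/\varrho}E(R),
\]
which is trivial when $R/\varrho$ is bounded. Finally $E(R)^{1/2}\lesssim\|f\|_\HH+M$, and $|g(w)|\lesssim\varrho^\nu E(K\varrho)^{1/2}$ by Lemma~\ref{lem:zeros}. Since $\nu+r+D/2=2r$, the claim follows.
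\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:avg}]
\underline{Step 1: Windows.}
Split $J$ into $O(m/n)$ intervals, called windows, of length at most $s_0=csn/m$, where $c$ is a small constant. Put $\tau=s_0/N$. By \eqref{eq:design},
\begin{equation}\label{eq:tau}
\tau\asymp h/\Theta'\qquad\text{and}\qquad\tau/h\lesssim1/\lambda .
\end{equation}
Until Step 7 we fix a window $J'$. Let $U'$ be the corresponding part of $U$ and let $U^+=B(U',3R)$. Since $N\ge\ell^4$, the times occurring in $U^+$ form an interval $J^+$ of length at most $2s_0$. For small $c$, the number of $t_j$ in $J^+$ is binomial with mean at most $n/2$. It is therefore at most $n$, except with probability $e^{-n/6}\le e^{-\ell^2/6}$.

In that case the cyclic assignment gives distinct observations to the times in $J^+$. Up to this exceptional event, we may thus couple the pairs with $t_j\in J^+$ to the corresponding pairs of an i.i.d.\ sample of size $m$. From now on $j$ runs over these pairs only. In the i.i.d.\ sample, a design point has density $\asymp h^{-D}/m$ on $U^+$.

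\smallskip\noindent\underline{Step 2: The design.}
Let $\rho_j=\min(h,\min_{j'\ne j}|w_j-w_{j'}|)$ and $A_j=h/\rho_j\ge1$. For $i\ge0$ set
\[
I_i=\{j\colon w_j\in B(U',2R),\ 2^i\le A_j<2^{i+1}\}.
\]
On $\Omega_0$ we have $A_j\le m^5$, so only $O(\ell)$ levels $i$ need to be considered. With probability $1-O(m^{-3})$ the following three properties hold.
\begin{enumerate}
\item[(a)] The design is $\ell h$-dense in $U^+$.
\item[(b)] Every cube of the grid $h\mathbb Z^D$ contains at most $C\ell$ design points of $U^+$.
\item[(c)] For each of these levels $i$ and every axis-parallel box $Q$ with sides at least $h$ and volume $|Q|$,
\[
\#\{j\in I_i\colon w_j\in Q\}\la1+2^{-iD}|Q|/h^D .
\]
\end{enumerate}
Properties (a) and (b) follow from binomial tail bounds and a union bound over polynomially many cubes. Property (b) implies (c) for $i=0$.

For $i\ge1$ it suffices to treat the polynomially many boxes formed by grid cubes within a bounding box of $U^+$. Let $Q^+=B(Q,2h)\cap U^+$ and reveal the sample in order. Call $j$ \emph{late} if the earlier points satisfy (b) and $w_j\in Q^+$ is within $2^{-i}h$ of an earlier point in $Q^+$. Given the past, this has probability $\lesssim\ell\,2^{-iD}|Q|h^{-D}/m$. The number of late indices is dominated by a binomial variable, and so is $\la1+2^{-iD}|Q|/h^D$ except with probability smaller than any fixed power of $1/m$. Each point counted in (c) is within distance $h$ of a late point, possibly itself. By (b), each late point accounts for $O(\ell)$ of them. This proves (c).

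Let $A^*$ be the largest $A_j$ with $w_j\in B(U',2R)$, truncated to $[1,m^5]$. A union bound over pairs gives $\P(A^*>y)\lesssim|U^+|h^{-D}y^{-D}$ for $y\ge1$. The cross-sections of $U^+$ have diameter $\lesssim q+R$, and its extent in the first coordinate is $\lesssim Nh$. Integrating the tail,
\begin{equation}\label{eq:Astar}
\E[(A^*)^D]\la N(1+q/h)^d .
\end{equation}
The exceptional event of Step 1 does not affect this bound.

\smallskip\noindent\underline{Step 3: Lagrange functions.}
We now work on $\Omega_0$ and on the events above. Let $L_j\in\HH$ be the function of minimal norm that equals $1$ at $w_j$ and $0$ at the other design points with time in $J^+$. Comparison with a bump of radius $\rho_j$ gives $\|L_j\|_\HH\lesssim\rho_j^{-\nu}\le m^5$. In the same way $\|\hat f\|_\HH\le m^7$. Define
\[
\tilde L_j(w)=L_j(w)\min\big\{1,(2-|w-w_j|/R)_+\big\},\qquad\mathcal L(w)=\sum_j|\tilde L_j(w)| .
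\]
Since $\nu\le1$, Lemma~\ref{lem:zeros} with $\varrho=\ell h$ shows that for $w,w'\in U'$
\begin{equation}\label{eq:Lj}
|\tilde L_j(w)|\la A_j,\qquad|\tilde L_j(w)-\tilde L_j(w')|\la A_j\big(|w-w'|/h\big)^{1/2}.
\end{equation}
For $w\in U'$, apply Lemma~\ref{lem:local} with $F=0$ and $R/\varrho=\ell^2$, first to each $L_j$ with $|w-w_j|\ge R$ and then to the coordinates of $\hat f-\sum_ju_jL_j$. All these functions are smaller at $w$ than any fixed power of $1/m$. Therefore, on $U'$,
\begin{equation}\label{eq:dec}
|\hat f|\la1+\mathcal L,\qquad\hat f-V=\Big(\sum_jV(w_j)L_j-V\Big)+\sum_j\eta_j\tilde L_j+O(m^{-2}).
\end{equation}

\smallskip\noindent\underline{Step 4: Counting along a curve.}
Let $\gamma\colon J'\to\R^d$ be a curve of length $|\gamma|$ whose graph $\{(\Theta(t),\gamma_t)\}$ lies in $U'$. Let $I_i(\gamma)$ be the set of $j\in I_i$ for which $w_j$ is within distance $2R$ of the graph. For $1\le\zeta\le2^i$, cut the graph into pieces that have length at most $\zeta h$ in space and extent at most $2^{iD}\zeta^{-d}h$ in the first coordinate. The $2R$-neighborhood of a piece lies in a box of volume $\la2^{iD}h^D$. Counting the pieces and using (c), we get
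\begin{equation}\label{eq:count}
\#I_i(\gamma)\la1+N2^{-iD}\zeta^d+\frac{|\gamma|}{\zeta h}.
\end{equation}
By \eqref{eq:tau}, each $\tilde L_j$ is nonzero on the graph for a time $\la\tau$. Taking $\zeta=2^i$, using \eqref{eq:Lj} and summing over the levels gives
\begin{equation}\label{eq:leb}
\int_{J'}\mathcal L(\Theta(t),\gamma_t)\dd t\la\tau\big(A^*+N+|\gamma|/h\big)\lesssim\tau A^*+s_0+|\gamma|/\lambda .
\end{equation}

Now let $\gamma$ solve the ODE on an initial segment $J_0'$ of $J'$, with graph in $U'$. Continue it parallel to $\bar x$ on the rest of $J'$. By \eqref{eq:dec} and \eqref{eq:leb}, $|\gamma|\la\tau A^*+s_0+|\gamma|/\lambda$. For large $c_0$ the last term can be absorbed, so $|\gamma|\la\tau A^*+s_0$. Our aim is to show
\begin{equation}\label{eq:window}
\Big|\int_{J_0'}(\hat v_t-v_t)(\gamma_t)\dd t\Big|\la s_0\big(\beta+N^{-1/2}+\lambda^{-1/2}\big)+\tau A^* .
\end{equation}
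If $A^*>N$, this already follows from the length bound and $|v|\lesssim\ell$. So assume $A^*\le N$. Then $\gamma$ belongs to the deterministic class $\Gamma$ of curves with graph in $U'$, length at most $\ell^Cs_0$ and speed at most $m^C$, for a suitable $C$. Also, the integral in \eqref{eq:leb} is $\la s_0$.

\smallskip\noindent\underline{Step 5: The bias.}
Fix $w\in U'$ and a smooth $F$. The function
\[
\sum_jV(w_j)L_j+\sum_{w_j\in B(w,R)}(F-V)(w_j)L_j
\]
agrees with $F$ at the design points in $B(w,R)$. Its norm is at most $m^7(1+\|F\|_{\infty,B(w,R)})$. Lemma~\ref{lem:local} and $h\ge1/m$ give
\[
\Big|\sum_jV(w_j)L_j(w)-V(w)\Big|\la h^{2r}\|F\|_{C^{2r}(B(w,R))}+(1+\mathcal L(w))\|V-F\|_{\infty,B(w,R)}+m^{-2}.
\]
Optimize over $F$ and integrate along $\gamma$. The first and the last term of the decomposition in \eqref{eq:dec} contribute $\la s_0(\beta+m^{-2})\le s_0(\beta+\lambda^{-1/2})$ to \eqref{eq:window}.

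\smallskip\noindent\underline{Step 6: The noise.}
For every $\gamma\in\Gamma$ we have $|\gamma|/h\la N/\lambda$ by \eqref{eq:tau}. Call a level $i$, and its indices, \emph{light} if $2^{iD}\le\min(\lambda,N)$, and \emph{heavy} otherwise.

For a heavy level, use \eqref{eq:count} with $\zeta=\max(1,2^i\lambda^{-1/D})$. If $N<2^{iD}\le\lambda$, this gives $\#I_i(\gamma)\la1$. If $2^{iD}>\lambda$, it gives $\#I_i(\gamma)\la1+2^{-i}N\lambda^{-d/D}$. Since $|\eta_j|\lesssim\ell$ on $\Omega_0$, the heavy indices contribute
\[
\la\tau\big(A^*+N\lambda^{-d/D}\big)\le\tau A^*+s_0\lambda^{-1/2}.
\]

For a light level, $\zeta=1$ gives $\#I_i(\gamma)\la N2^{-iD}$. Hence the sum of $A_j^2$ over the light indices near any $\gamma\in\Gamma$ is $\la N$. Fix $J_0'$ and put
\[
Y(\gamma)=\sum_{j\text{ light}}\eta_j\int_{J_0'}\tilde L_j(\Theta(t),\gamma_t)\dd t .
\]
The coefficients and their bounds depend only on the design. Given the design, the $\eta_j$ are independent, centered and sub-Gaussian. By \eqref{eq:Lj}, the conditional sub-Gaussian norms satisfy
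\[
\|Y(\gamma)\|_{\mathrm{sg}}\la\tau\sqrt N,\qquad\|Y(\gamma)-Y(\gamma')\|_{\mathrm{sg}}\la\tau\sqrt N\big(\|\gamma-\gamma'\|_\infty/h\big)^{1/2},\qquad\gamma,\gamma'\in\Gamma .
\]

For a fixed large $C'$ and $m^{-C'}\le y\le1$, the logarithm of the $y$-covering number of $\Gamma$ in the supremum norm is $\la1+s_0/y$. Indeed, a curve is determined up to $y$ by recording the time and the position whenever it has moved by a fixed fraction of $y$. There are $\la1+s_0/y$ records, and by the speed bound each needs $O(\ell)$ binary digits.

We chain over the $O(\ell)$ scales $y=h,h/2,h/4,\dots$ down to $m^{-C'}$, and take a union bound over the right endpoint of $J_0'$ in a grid of mesh $m^{-C'}$. With probability $1-O(m^{-3})$, each scale, including the coarsest net itself, contributes
\[
\la\tau\sqrt N\,(y/h)^{1/2}(1+s_0/y)^{1/2}\le\tau\sqrt N\big(1+\sqrt{s_0/h}\big)=s_0\big(N^{-1/2}+\sqrt{\tau/h}\big)\lesssim s_0\big(N^{-1/2}+\lambda^{-1/2}\big).
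\]
On $\Omega_0$, the two discretization errors are at most $m^{-7}$ for large $C'$, by \eqref{eq:Lj}. This is smaller than $s_0\lambda^{-1/2}$, because $s=Nh/\lambda\ge m^{-3}$. We have proved \eqref{eq:window}.

\smallskip\noindent\underline{Step 7: Conclusion.}
Take a union bound over the $O(m)$ windows and add up \eqref{eq:window}. Let $S$ be the sum of $\tau A^*$ over the windows. Minkowski's inequality requires no independence between them, and together with \eqref{eq:Astar} it gives
\[
\E[S^D]\la\Big(\frac sN\Big)^DN\Big(1+\frac qh\Big)^d=s\Big(\frac{h+q}\lambda\Big)^d.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:pop}]
The statements on $\psi$ in (i) follow from those on $v$, by Gr\"onwall's lemma and the identity $\frac d{dt}\log p_t(\psi_t(z))=-\operatorname{div}v_t(\psi_t(z))$.

In Theorem~\ref{thm:general} the label equals $(X^*-(1-\sigma_{\min})x)/\sigma_t$. Given $(t,x)$, the law of $X^*$ is proportional to
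\[
\exp\big((t\langle x,y\rangle-t^2|y|^2/2)/\sigma_t^2\big)\,\P^*(\mathrm dy).
\]
Here $y$ is bounded and $\sigma_t\ge\sigma_{\min}$. The $x$-gradient of the exponent is bounded, and all its derivatives in $(t,x)$ are $\lesssim1+|x|$. This gives (i), (iii) and (iv). Part (ii) follows from $|\nabla_x\log p_t|\lesssim1+|x|$ and $|\partial_t\log p_t|\lesssim1+|x|^2$.

In Theorem~\ref{thm:main} put $\omega_t^2=t^2+(1-t)^2\in[1/2,1]$, $x=tX^*+(1-t)Z$ and $W=((1-t)X^*-tZ)/\omega_t$. Then
\begin{equation}\label{eq:label}
X^*=y+\varsigma W,\qquad X^*-Z=\frac{2t-1}{\omega_t^2}x+\frac W{\omega_t},\qquad\text{where}\quad y=\frac{tx}{\omega_t^2},\quad\varsigma=\frac{1-t}{\omega_t}.
\end{equation}
For $a\equiv1$, the vectors $x/\omega_t$ and $W$ are independent standard Gaussians. In general their joint density is multiplied by $a(y+\varsigma W)$. So $p_t(x)\asymp\varphi(x/\omega_t)$, and the conditional density of $W$ is at most $\Lambda^2\varphi$. This proves (ii) and (iii).

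For a polynomial $P$ let $G_P(y,\varsigma)=\int P(\xi)a(y+\varsigma\xi)\varphi(\xi)\dd\xi$. Then
\[
v_t(x)=\frac{2t-1}{\omega_t^2}x+\frac{G_{\mathrm{id}}(y,\varsigma)}{\omega_tG_1(y,\varsigma)},\qquad G_1\ge1/\Lambda .
\]
Derivatives of $G_P$ up to order $k_0=\lceil\alpha\rceil-1$ are sums of integrals of the same form, with $a$ replaced by its derivatives. Hence $\|G_P\|_{C^\alpha}\lesssim1$. To take $i\ge1$ further derivatives at a point $(y_0,\varsigma)$, subtract from the derivative of $a$ its value at $y_0$, which changes the integral by a constant. Then substitute $\xi'=y+\varsigma\xi$ and differentiate the Gaussian factor. The H\"older condition gives the bound $\varsigma^{\alpha-k_0-i}$. Altogether $|\partial^kG_P|\lesssim\varsigma^{-(|k|-\alpha)_+}$.

The quotient $G_{\mathrm{id}}/G_1$ obeys the same bounds, because $i\mapsto(i-\alpha)_+$ is superadditive. The map $(t,x)\mapsto(y,\varsigma)$ has derivatives $\lesssim1+|x|$ and a bounded derivative in $x$, and $\varsigma\asymp1-t$. The chain rule gives (iv) and $\operatorname{Lip}(v_t)\lesssim(1-t)^{-(1-\alpha)_+}$, which completes (i).
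\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:crude}]
Let $\rho=\min(1,\min_{i\ne j}|w_i-w_j|)$ and $\bar u=1+\max_j(|x_j|+|u_j|)$. In both theorems $\Theta'\ge1$ and $\pi\lesssim m$, so $\P(\rho\le y)\lesssim m^3y$. Together with Lemma~\ref{lem:pop}(iii), this proves the statement on $\Omega_0$.

Let $\chi_j$ be a bump of radius $\rho$ around $w_j$ with $\chi_j(w_j)=1$ and $\|\chi_j\|_\HH\lesssim1/\rho$. By minimality, $\|\hat f\|_\HH\lesssim m\bar u/\rho$. The coefficient of $\kappa(\cdot-w_j)$ in $\hat f$ is $\langle\hat f,\chi_j\rangle$, whose norm is therefore $\lesssim m\bar u/\rho^2$. Since $\kappa$ decays exponentially, $|\hat v_t(x)|\le1$ whenever $|x|\ge M\coloneqq C(\bar u+\log(m/\rho))$. Thus $|\hat\psi_{1-\delta}(z)|\le|z|+M+1$. The tail bounds for $\rho$ and $\bar u$ give $\E[(M-C'\ell)_+]\lesssim1/m$ for a large constant $C'$, and the claim follows.
\end{proof}

\end{document}
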